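# A Short Proof of Asymptotic Linearity for Data-Adaptive Bias-Reduced Doubly Robust Estimators under a Correct Missingness Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Data-adaptive bias-reduced doubly robust estimators pair a parametric missingness model with a flexible, possibly inconsistent, outcome regression. For the mean of a bounded outcome that is missing at random, Vermeulen and Vansteelandt showed that they are asymptotically linear under a correct missingness model, positivity and six regularity conditions. We derive this result from a single expansion around the *estimated* missingness parameter, in which the fitted outcome regression is held fixed. The proof uses three of the six conditions: a Donsker, a Glivenko-Cantelli and a consistency condition. It also uses a domination condition to average a Taylor remainder, a step that the original proof takes without stating a condition. When all six conditions hold, domination can be dropped for the logit, probit and complementary log-log links. For any other link, it can be replaced by the original Taylor step itself.

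**Keywords:** asymptotic linearity, bias-reduced estimation, double robustness, empirical processes, missing data, nuisance parameters

## 1 Introduction

Estimating a mean from incomplete data usually requires a working model for the outcome, for the missingness mechanism, or for both. Doubly robust estimators use both and remain consistent when one of the two is wrong [1, 2]. Inference is more delicate. When the outcome model is wrong, the error in the fitted missingness model generally contributes to the limiting distribution, and standard errors must account for it.

Vermeulen and Vansteelandt [3] removed this contribution by fitting parametric working models so that the estimator has zero gradient in the nuisance parameters. They later allowed the outcome regression to be data-adaptive, and imposed a zero gradient only in the parameter of the missingness model [4]. Their main theorem [4, Theorem 1] concerns a correctly specified missingness model. It states that, under regularity conditions, the estimator behaves to first order as if both nuisance estimators were replaced by their limits. The proof makes these replacements one at a time and bounds each of the resulting errors.

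We show that the two defining properties of the estimator can instead be used where they hold exactly. Double robustness holds at the true missingness parameter for *every* outcome regression, including the fitted one. The gradient equation holds at the fitted missingness parameter, again with the fitted outcome regression. One Taylor expansion joins these two points and disposes of the bias, without reference to the limit of the outcome regression.

Section 2 recalls the setting and the estimator. Section 3 explains the argument and compares it with the original one, and Section 4 discusses its scope. The theorem and its complete proof are in Appendix A, under an explicit smoothness condition on the missingness model. Appendix B shows that every case covered by the original proof is retained.

### 1.1 Related literature

The tools that we use are known. Splitting the estimation error into an empirical process term and a bias term is standard; see van der Vaart [5] and Kennedy [6]. Kennedy [6, Section 4.4] also notes that, with a correct parametric propensity score model, a *consistent* outcome regression needs no rate of convergence.

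The closest argument that we know is that of Avagyan and Vansteelandt [7, proof of Proposition 1], who credit Ning and co-authors for their approach. They too expand around the estimates, so that the gradient equations apply directly. Their working models are high-dimensional and parametric, and they expand in both nuisance parameters. The remainder thus contains the squared error of the outcome fit, which must converge faster than $n^{-1/4}$. Tan [8] obtains related results for sparse regression models, also through convergence rates for both fits.

Van der Laan [9], Benkeser et al. [10], Dukes et al. [11] and van der Laan, Luedtke and Carone [12] study the harder problem in which the missingness mechanism or propensity score is also estimated data-adaptively. From that literature we borrow the device of subtracting a solved estimating equation, which turns a population mean into a centered sample mean. Our contribution is to combine these tools in a way that reduces the proof of [4, Theorem 1] to a few lines.

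## 2 Data-adaptive bias-reduced estimation of a mean

### 2.1 Setting

We observe $n$ independent copies of $O=(RY,R,X)\sim P_0$, where $R$ indicates whether the outcome $Y$ is observed and $X$ collects the covariates. The target is $\psi_0=E(Y)$. As in [4, Sections 2 and 4.2], we assume throughout that:

- $Y\perp\!\!\!\perp R\mid X$;
- $g_0(X)=P_0(R=1\mid X)\ge\delta>0$ with probability one;
- $Y$ is bounded and has been rescaled to $[0,1]$.

We write $P_n$ for the empirical distribution, $|\cdot|$ for the Euclidean norm and $Pf=\int f\,dP$. Any estimates that appear in $f$ are held fixed in this integral.

The missingness model is $g(\alpha)(X)=G\{\alpha^Tl(X)\}$, $\alpha\in\mathbb R^p$, with $G$ a continuously differentiable inverse link function. It is correctly specified, so that $g_0=g(\alpha_0)$. Let $w(\alpha)=1/g(\alpha)$, and let a dot denote the gradient in $\alpha$. For a function $Q$ of $X$ with values in $[0,1]$, put

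$$
D(Q,\alpha)=R(Y-Q)\,w(\alpha)+Q-\psi_0,\qquad D_\alpha(Q,\alpha)=R(Y-Q)\,\dot w(\alpha).
$$

These are the functions $D^*$ and $D^*_\alpha$ of [4]. Missingness at random gives $E\{D(Q,\alpha_0)\mid X\}=E(Y\mid X)-\psi_0$. Hence

$$
P_0D(Q,\alpha_0)=0\quad\text{for every }Q. \tag{1}
$$

### 2.2 The estimator

In [4], $\alpha_0$ is estimated by the maximum likelihood estimator $\hat\alpha_n$, which is assumed to be asymptotically linear with the usual influence function [4, Section 3.1]. We retain only two consequences of this assumption, root-$n$ consistency and finite Fisher information:

$$
\Delta_n=\hat\alpha_n-\alpha_0=O_p(n^{-1/2}),\qquad J=P_0\left\{\frac{|\dot g(\alpha_0)|^2}{g_0(1-g_0)}\right\}<\infty .
$$

The second is used only in Appendix B.

An initial estimator of $E(Y\mid X)$, such as a super-learner, is then updated by a logistic regression among the complete cases, with the logit of the initial fit as offset. Three versions of this update are given in [4, Section 4.2]. Each returns a function $\hat Q_n$ with values in $[0,1]$ whose score equations include

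$$
P_nD_\alpha(\hat Q_n,\hat\alpha_n)=0. \tag{2}
$$

Nothing else about the construction is needed, so we treat the three versions together. The estimator of $\psi_0$ is $\hat\psi_n=P_n\{R(Y-\hat Q_n)w(\hat\alpha_n)+\hat Q_n\}$, so that

$$
\hat\psi_n-\psi_0=P_nD(\hat Q_n,\hat\alpha_n). \tag{3}
$$

## 3 Asymptotic linearity from a single expansion

### 3.1 Main idea

Hold $\hat Q_n$ fixed, and define the Taylor remainder $r_n$ by

$$
D(\hat Q_n,\hat\alpha_n)=D(\hat Q_n,\alpha_0)+\Delta_n^TD_\alpha(\hat Q_n,\hat\alpha_n)+r_n. \tag{4}
$$

The first term on the right has population mean zero by (1). The second has sample mean zero by (2). Because it already carries the factor $\Delta_n=O_p(n^{-1/2})$, a uniform law of large numbers makes its population mean $o_p(n^{-1/2})$. The remainder is negligible for a smooth missingness model, whatever $\hat Q_n$ may be, because $|Y-\hat Q_n|\le1$.

The bias $P_0D(\hat Q_n,\hat\alpha_n)$ is therefore $o_p(n^{-1/2})$. What remains of (3) is a centered sample mean, to which the Donsker and consistency conditions apply directly.

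### 3.2 Comparison with the original argument

Let $Q^*$ denote the limit of $\hat Q_n$. The proof in [4] passes from $(\hat Q_n,\hat\alpha_n)$ to $(Q^*,\alpha_0)$ through $(Q^*,\hat\alpha_n)$, which produces two error terms. The first is divided again into an empirical process term, a second-order product term and a term that vanishes by double robustness. The second is expanded around $\alpha_0$ and rewritten using the influence function of $\hat\alpha_n$. A separate limiting argument then shows that its coefficient $P_0D_\alpha(Q^*,\alpha_0)$ is zero.

Expansion (4) avoids the intermediate pair, the product term, the influence function of $\hat\alpha_n$ and the limit of the gradient. As a result, three conditions of [4] play no part in Appendix A: the consistency condition at the intermediate pair, the consistency condition for the gradient and the second-order term condition.

## 4 Discussion

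The argument separates the roles of the assumptions. The bias is removed by (1), (2), root-$n$ consistency, smoothness of the missingness model and a uniform law of large numbers. Convergence of the outcome regression and the Donsker condition serve only to identify the influence function.

The scope is that of [4, Theorem 1]. The missingness model must be parametric and correctly specified, because (1) is applied at $\alpha_0$. We make no claim about inference when that model is wrong.

## Appendix

### A Asymptotic linearity theorem

Besides the central limit theorem, the proof uses one textbook fact, which the proof in [4] also relies on.

**Lemma 1** (van der Vaart [5, Lemma 19.24]). *Let $f\in L_2(P_0)$, and let $\hat f_n$ be random functions in a $P_0$-Donsker class with $P_0(\hat f_n-f)^2=o_p(1)$. Then $(P_n-P_0)(\hat f_n-f)=o_p(n^{-1/2})$.*

It suffices that $\hat f_n$ lies in the class with probability tending to one: add $f$ to the class and put $\hat f_n=f$ on the exceptional event. Recall also that a $P_0$-Glivenko-Cantelli class $\mathcal F$ satisfies $\sup_{f\in\mathcal F}|(P_n-P_0)f|=o_p(1)$ by definition.

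**Theorem 1** (Asymptotic linearity). *In the setting of Section 2.1, let $\hat\alpha_n-\alpha_0=O_p(n^{-1/2})$, and let $\hat Q_n$ take values in $[0,1]$ and satisfy (2). Let $Q^*$ be a fixed function with values in $[0,1]$, which may differ from $E(Y\mid X)$. Assume the following.*

***Smoothness condition.*** *There is a ball $N$ centered at $\alpha_0$ such that, with probability one, $g(\alpha)(X)>0$ for all $\alpha\in N$, and $P_0\sup_{\alpha\in N}|\dot w(\alpha)|<\infty$.*

***Donsker condition.*** *Some $P_0$-Donsker class contains $D(\hat Q_n,\hat\alpha_n)$ with probability tending to one.*

***Consistency condition.*** $P_0\{D(\hat Q_n,\hat\alpha_n)-D(Q^*,\alpha_0)\}^2=o_p(1)$.

***Glivenko-Cantelli condition.*** *Some $P_0$-Glivenko-Cantelli class contains the components of $D_\alpha(\hat Q_n,\hat\alpha_n)$ with probability tending to one.*

*Then*

$$
\hat\psi_n-\psi_0=(P_n-P_0)D(Q^*,\alpha_0)+o_p(n^{-1/2}),
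$$

*and $\sqrt n(\hat\psi_n-\psi_0)$ converges in distribution to $N(0,\sigma_0^2)$, where $\sigma_0^2=P_0\{D(Q^*,\alpha_0)^2\}$.*

*Proof.* With probability tending to one $\hat\alpha_n\in N$, and the remainder in (4) is then

$$
r_n=R(Y-\hat Q_n)\,\Delta_n^T\int_0^1\{\dot w(\alpha_0+u\Delta_n)-\dot w(\hat\alpha_n)\}\,du. \tag{5}
$$

By dominated convergence, $\omega(s)=P_0\sup_{|\alpha-\alpha_0|\le s}|\dot w(\alpha)-\dot w(\alpha_0)|$ tends to zero as $s\downarrow0$. Since $|R(Y-\hat Q_n)|\le1$,

$$
P_0|r_n|\le2|\Delta_n|\,\omega(|\Delta_n|)=o_p(n^{-1/2}).
$$

Apply $P_0$ to (4). By (1), (2) and the Glivenko-Cantelli condition,

$$
P_0D(\hat Q_n,\hat\alpha_n)=\Delta_n^T(P_0-P_n)D_\alpha(\hat Q_n,\hat\alpha_n)+P_0r_n=o_p(n^{-1/2}).
$$

Subtracting this from (3) and applying Lemma 1 gives

$$
\hat\psi_n-\psi_0=(P_n-P_0)D(\hat Q_n,\hat\alpha_n)+o_p(n^{-1/2})=(P_n-P_0)D(Q^*,\alpha_0)+o_p(n^{-1/2}).
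$$

The function $D(Q^*,\alpha_0)$ is bounded, and has mean zero by (1), so the central limit theorem completes the proof. $\square$

### B The smoothness condition

The last three conditions of Theorem 1 are among those of [4]. The smoothness condition is the usual one for differentiating under an expectation. It holds, for example, when $l(X)$ is bounded and $G$ is positive.

No condition of this kind is listed in [4, Theorem 1]. Its proof instead takes for granted that the Taylor remainder

$$
\rho_n=D(Q^*,\hat\alpha_n)-D(Q^*,\alpha_0)-\Delta_n^TD_\alpha(Q^*,\alpha_0)
$$

is still $o_p(n^{-1/2})$ after averaging. To check that our argument loses no generality, we restore the three conditions of [4] that have not been used:

$$
P_0\{D(Q^*,\hat\alpha_n)-D(Q^*,\alpha_0)\}^2=o_p(1), \tag{6}
$$

$$
P_0|D_\alpha(\hat Q_n,\hat\alpha_n)-D_\alpha(Q^*,\alpha_0)|^2=o_p(1), \tag{7}
$$

$$
P_0\big[R(\hat Q_n-Q^*)\{w(\alpha_0)-w(\hat\alpha_n)\}\big]=o_p(n^{-1/2}). \tag{8}
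$$

**Proposition 1.** *In the setting of Section 2, assume the Donsker, consistency and Glivenko-Cantelli conditions, together with (6)–(8). The conclusion of Theorem 1 then holds without the smoothness condition in each of the following cases:*

*(a) $G$ maps $\mathbb R$ into $(0,1)$ and $1/G$ is convex;*

*(b) $P_0\rho_n=o_p(n^{-1/2})$.*

*Proof.* Smoothness was used only to show that $P_0r_n=o_p(n^{-1/2})$, so it suffices to verify this.

(a) We have $\dot w(\alpha)=(1/G)'(\alpha^Tl)\,l$ with $(1/G)'$ monotone. The norm of the integrand in (5) is therefore largest at $u=0$, so that

$$
\begin{aligned}
|r_n|&\le|\Delta_n|\,|D_\alpha(\hat Q_n,\hat\alpha_n)-D_\alpha(\hat Q_n,\alpha_0)|\\
&\le|\Delta_n|\,\big\{|D_\alpha(\hat Q_n,\hat\alpha_n)-D_\alpha(Q^*,\alpha_0)|+|\hat Q_n-Q^*|\,|\dot w(\alpha_0)|\big\}.
\end{aligned}
$$

The first term in braces has $P_0$-mean $o_p(1)$ by (7). For the second, $\dot w(\alpha_0)=-\dot g(\alpha_0)/g_0^2$ and the Cauchy-Schwarz inequality give

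$$
\big[P_0\{|\hat Q_n-Q^*|\,|\dot w(\alpha_0)|\}\big]^2\le\delta^{-3}J\,P_0\{(1-g_0)(\hat Q_n-Q^*)^2\}=\delta^{-3}J\,P_0\{(1-R)(\hat Q_n-Q^*)^2\}.
$$

This is $o_p(1)$ by the consistency condition, because $D(\hat Q_n,\hat\alpha_n)-D(Q^*,\alpha_0)=\hat Q_n-Q^*$ when $R=0$.

(b) From the definitions,

$$
r_n=\rho_n+R(\hat Q_n-Q^*)\{w(\alpha_0)-w(\hat\alpha_n)\}-\Delta_n^T\{D_\alpha(\hat Q_n,\hat\alpha_n)-D_\alpha(Q^*,\alpha_0)\}.
$$

The three terms have $P_0$-mean $o_p(n^{-1/2})$ by (b), (8) and (7), respectively. $\square$

**Remark.** For the logit link, $1/G(t)=1+e^{-t}$ is convex. For the probit and complementary log-log links, $G$ is the distribution function of a log-concave density. It is therefore log-concave [13], and $1/G=\exp(-\log G)$ is convex. For these three links, case (a) gives [4, Theorem 1] under its stated assumptions alone.

**Remark.** For a general link, (b) is the step that the original proof presupposes. The treatment of term (28) in [4] uses $P_n\rho_n=o_p(n^{-1/2})$, and the treatment of term (27) counts $D(Q^*,\hat\alpha_n)$ as a member of the Donsker class. Given that membership, Lemma 1, (6) and the law of large numbers yield

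$$
(P_n-P_0)\rho_n=(P_n-P_0)\{D(Q^*,\hat\alpha_n)-D(Q^*,\alpha_0)\}-\Delta_n^T(P_n-P_0)D_\alpha(Q^*,\alpha_0)=o_p(n^{-1/2}),
$$

where $D_\alpha(Q^*,\alpha_0)$ is integrable because $J<\infty$. The Taylor step in [4] is thus equivalent to (b), and Proposition 1 applies whenever the original proof does.
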